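# A Convexity Proof of the Existence Theorem for Monotone Stochastic Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stochastic linear complementarity problem with a positive semi-definite expectation matrix. Chen, Zhang and Fukushima showed that if its expected value (EV) formulation has a nonempty and bounded solution set, then so does its expected residual minimization (ERM) formulation, provided the expected residual is finite, continuous and defined by the penalized Fischer-Burmeister function. We give a short proof of this theorem and of the boundedness of all level sets. The proof uses one scalar inequality and convexity along a line segment, and needs no result from complementarity theory. We also show by examples that the ERM formulation may have no solution if the "min" function is used instead, or if the EV formulation is only assumed to be solvable. For the penalized function and a finite sample space, solvability of the EV formulation does suffice.

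**Key words.** Stochastic linear complementarity problem; expected residual minimization; penalized Fischer-Burmeister function; bounded level set

## 1 Introduction

Given $A\in R^{n\times n}$ and $p\in R^n$, the linear complementarity problem LCP$(A,p)$ asks for a vector $x\ge 0$ with $Ax+p\ge 0$ and $x^T(Ax+p)=0$. Let $M(\omega)\in R^{n\times n}$ and $q(\omega)\in R^n$ be integrable random data on a probability space $(\Omega,\mathcal F,\mathcal P)$, and put
$$y(x,\omega):=M(\omega)x+q(\omega).$$
The *stochastic linear complementarity problem* (SLCP) is the family of conditions
$$x\ge 0,\quad y(x,\omega)\ge 0,\quad x^Ty(x,\omega)=0,\qquad \omega\in\Omega. \tag{1.1}$$
Usually no single $x$ satisfies all of them, so (1.1) is replaced by a deterministic problem.

A function $\phi:R^2\to R$ is an *NCP function* if it vanishes exactly where $a\ge0$, $b\ge0$ and $ab=0$. In the notation of [3], we use the "min" function $\phi_1(a,b):=\min(a,b)$ and the penalized Fischer-Burmeister (FB) function [1]
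$$\phi_3(a,b):=\lambda\big(a+b-\sqrt{a^2+b^2}\big)+(1-\lambda)a_+b_+,$$
where $\lambda\in(0,1)$ is arbitrary but fixed. Two deterministic formulations of (1.1) concern us.

• **Expected Residual Minimization (ERM) Formulation** [2]: For $\ell=1$ or $\ell=3$, solve
$$\min_{x\in R^n_+}\ f_\ell(x):=E[\|\Phi_\ell(x,\omega)\|^2], \tag{1.2}$$
where $\Phi_\ell(x,\omega)$ has the components $\phi_\ell(x_i,y_i(x,\omega))$, $i=1,\dots,n$.

• **Expected Value (EV) Formulation** [7]: With $\bar M:=E[M(\omega)]$ and $\bar q:=E[q(\omega)]$, solve
$$x\ge0,\quad \bar y(x):=\bar Mx+\bar q\ge0,\quad x^T\bar y(x)=0. \tag{1.3}$$

We write $S_{ERM}$ and $S_{EV}$ for the two solution sets. The SLCP is called *monotone* if $\bar M$ is positive semi-definite, that is, $x^T\bar Mx\ge0$ for all $x$. The matrix $\bar M$ need not be symmetric, and the individual matrices $M(\omega)$ need not be positive semi-definite.

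Existence results for the ERM formulation under conditions of $R_0$ type are given in [2, 5]. For the monotone SLCP, the main theorem of Chen, Zhang and Fukushima [3, Theorem 2.2 and Corollary 2.2] says that if $S_{EV}$ is nonempty and bounded, then every level set of $f_3$ is bounded. Under their standing assumption that $f_3$ is finite and continuous on $R^n_+$, the set $S_{ERM}$ is therefore nonempty and bounded.

The proof in [3] is the only one we know. It first quotes the theorem that a monotone LCP with a nonempty and bounded solution set has a strictly feasible point. It combines this point with a comparison between $\phi_3$ and $\phi_1$ to extract, from an unbounded sequence in a level set, an index $j$ with $x_j^k\bar y_j(x^k)\to\infty$. Two cases then arise, according to whether $\{x_j^k\}$ is bounded, and each requires its own estimate of the expected residual.

Our proof needs no strictly feasible point, no sequence and neither of these two estimates. We observe that, up to constants, $f_3$ dominates a convex function whose zero set is $S_{EV}$. Such a function grows at least linearly when its zero set is nonempty and bounded.

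The ingredients have close antecedents. The convex function is the maximum-norm version of the residual of Mangasarian and Shiau [9]; see also [8]. Our scalar inequality is a variant, valid for all signs, of [3, Lemma 3.2], which is used there for error bounds. The growth argument is the classical one behind [10, Corollary 8.7.1]. Our contribution is to apply this residual to the *expected* data, which it permits because each of its terms is affine in $y$. All of these ingredients are proved below.

The paper is arranged as follows. Section 2 contains the whole proof of the main theorem. Section 3, which that proof does not use, examines two further existence claims of [3]. We give counterexamples to both, and recover the solvability part of the second for finite $\Omega$. All statement numbers and corrections refer to the July 2005 version [3]. Of the journal version [4] we have consulted only the abstract, which keeps the main theorem and omits the second claim.

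Throughout, $\|\cdot\|$ is the Euclidean norm, $a_+:=\max(a,0)$, and inequalities between vectors are component-wise. The functions $f_\ell$ are defined on all of $R^n$ and may take the value $+\infty$.

## 2 Existence of solution

We begin with the only estimate on the penalized FB function that we need. Let $\mu:=\min(\lambda,1-\lambda)$.

**Lemma 2.1** *For all $a,b\in R$,*
$$\max\{-a,\,-b,\,ab\}\le 1+\mu^{-2}\phi_3(a,b)^2. \tag{2.1}$$

**Proof:** Put $t:=|\phi_3(a,b)|/\mu$. If $a,b\ge0$, then $\phi_3(a,b)\ge(1-\lambda)ab$, so $ab\le t$. Otherwise $a_+b_+=0$, and $\sqrt{a^2+b^2}\ge\max(a,b)$ gives $\phi_3(a,b)\le\lambda\min(a,b)<0$. Then $a,b\ge-t$, and since one of them is negative, $ab\le t^2$. In both cases the left side of (2.1) is at most $\max(t,t^2)\le1+t^2$. ∎

**Theorem 2.1** *Suppose that $\bar M$ is positive semi-definite and that $S_{EV}$ is nonempty and bounded. Then there is a constant $c>0$, depending only on $\bar M$, $\bar q$ and $\lambda$, such that*
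$$\|x\|\le c\,(1+f_3(x)),\qquad x\in R^n. \tag{2.2}$$
*In particular, the level set $D_3(\gamma):=\{x\in R^n\mid f_3(x)\le\gamma\}$ is bounded for every $\gamma\ge0$.*

**Proof:** By (2.1), each of the numbers $-x_i$, $-y_i(x,\omega)$ and $x^Ty(x,\omega)$ is at most $n+\mu^{-2}\|\Phi_3(x,\omega)\|^2$. Taking expectations gives
$$g(x):=\max_{1\le i\le n}\max\{-x_i,\,-\bar y_i(x),\,x^T\bar y(x)\}\ \le\ n+\mu^{-2}f_3(x). \tag{2.3}$$
The function $g$ is continuous, and it is convex because $\bar M$ is positive semi-definite. By (1.3), $g(x)\le0$ if and only if $x\in S_{EV}$.

Fix $\bar x\in S_{EV}$ and an open ball with center $\bar x$ and radius $\rho$ that contains $S_{EV}$. On the boundary of this ball $g$ has a positive minimum $\delta$. For $x$ outside the ball, put $\theta:=\rho/\|x-\bar x\|\in(0,1]$. The point $(1-\theta)\bar x+\theta x$ lies on the boundary, so
$$\delta\le g\big((1-\theta)\bar x+\theta x\big)\le(1-\theta)g(\bar x)+\theta g(x)\le\theta g(x).$$
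Hence $\|x-\bar x\|\le\rho\max\{1,\,g(x)/\delta\}$ for every $x\in R^n$, and (2.2) follows from (2.3). ∎

**Corollary 2.1** *Under the assumptions of Theorem 2.1, suppose that $f_3(x^0)<\infty$ for some $x^0\in R^n_+$. Then the ERM formulation (1.2) defined by $\phi_3$ has a nonempty and compact solution set.*

**Proof:** By Fatou's lemma, $f_3$ is lower semi-continuous. Thus $R^n_+\cap D_3(f_3(x^0))$ is nonempty and compact, and the minimizers of $f_3$ over it form a nonempty closed subset. ∎

The finiteness condition in Corollary 2.1 is weaker than the standing assumption of [3]. Thus Theorem 2.1 and Corollary 2.1 contain [3, Theorem 2.2 and Corollary 2.2] in full. In addition, the bound (2.2) is uniform over all distributions with the given expectations.

**Remark 2.1** *The extension of this theorem in [3, Remark 2.2] also follows. There the assumptions are placed on $M_0:=E[M(\omega)1_{\Omega_0}]$ and $q_0:=E[q(\omega)1_{\Omega_0}]$ for an event $\Omega_0$. They force $\mathcal P(\Omega_0)>0$, since LCP$(0,0)$ has an unbounded solution set. It suffices to apply Theorem 2.1 to the conditional distribution given $\Omega_0$ and to use*
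$$f_3(x)\ge\mathcal P(\Omega_0)\,E[\|\Phi_3(x,\omega)\|^2\mid\Omega_0].$$

## 3 Role of the assumptions

In this section we show that Corollary 2.1 fails if $\phi_3$ is replaced by $\phi_1$, and also if the boundedness of $S_{EV}$ is dropped. The data in both examples have finite second moments, so the expected residuals are finite and continuous.

### 3.1 "min" function

Suppose that $\bar M$ is positive semi-definite and that
$$\min_{1\le i\le n}\{\hat x_i,\ \bar y_i(\hat x)\}>\sqrt{f_1(x^0)} \tag{3.1}$$
for some $\hat x>0$ and $x^0\ge0$. According to [3, Theorem 2.1 and Corollary 2.1], the level set $\{x\mid f_1(x)\le f_1(x^0)\}$ is then bounded and $f_1$ attains its minimum on $R^n_+$. The next example contradicts both conclusions, although $S_{EV}$ is a single point.

**Example 3.1** Let $\omega=(\xi,\eta)$, where $\xi$ and $\eta$ are independent, $\xi$ equals $9$ with probability $1/9$ and $0$ otherwise, and $\eta$ is exponentially distributed with mean $1$. Let
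$$M(\omega)=\begin{pmatrix}0&-1\\ \xi&0\end{pmatrix},\qquad q(\omega)=\begin{pmatrix}1\\-\xi\eta\end{pmatrix}.$$
Then $\bar M$ is skew-symmetric, hence positive semi-definite. Moreover, $\bar y(x)=(1-x_2,\ x_1-1)$ and $S_{EV}=\{(1,1)\}$. For $x\in R^2_+$,
$$f_1(x)=\min(x_1,1-x_2)^2+\tfrac19h(x),\qquad h(x):=E\big[\min(x_2,\,9(x_1-\eta))^2\big].$$
By dominated convergence, $f_1(t,0.9)\to0.1$ as $t\to\infty$.

We claim that $f_1>0.1$ on $R^2_+$. If $x_2>2$, the first term of $f_1$ exceeds $1$. If $x_2\le2$, the disjoint events $\{\eta\le x_1-1\}$ and $\{\eta>x_1\}$ give
$$h(x)\ge x_2^2\,(1-e^{1-x_1})+162\,e^{-x_1}\ge x_2^2+150\,e^{-x_1}.$$
For $x_1\le1$ this yields $f_1(x)\ge150/(9e)>1$. For $x_1>1$ it yields
$$f_1(x)>(1-x_2)^2+\tfrac19x_2^2\ge0.1.$$

Thus $S_{ERM}$ is empty, and for each $x^0\ge0$ the level set $\{x\mid f_1(x)\le f_1(x^0)\}$ contains $(t,0.9)$ for all large $t$. Nevertheless (3.1) holds for $\hat x=(1.5,0.5)$ and $x^0=(t,0.9)$ with $t$ large, since its left side equals $0.5>\sqrt{0.1}$.

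### 3.2 Regularization

Let $f_3(x,\epsilon)$ be the expected residual obtained by replacing $M(\omega)$ with $M(\omega)+\epsilon I$, and let $x_\epsilon$ minimize it over $R^n_+$. For a monotone SLCP with $S_{EV}\ne\emptyset$, it is asserted in [3, Theorem 2.4] that $\{x_\epsilon\}$ stays bounded as $\epsilon\downarrow0$, from which $S_{ERM}\ne\emptyset$ is deduced. This fails even when the data are bounded and every $M(\omega)$ is positive semi-definite.

**Example 3.2** Let $\omega$ be uniformly distributed on $[0,1]$, and let
$$M(\omega)=\begin{pmatrix}0&-\omega\\ \omega&0\end{pmatrix},\qquad q(\omega)=\begin{pmatrix}0\\-1\end{pmatrix}.$$
Then $S_{EV}=\{(t,0)\mid t\ge2\}$. For every $x\in R^2_+$, the component $y_2(x,\omega)=\omega x_1-1$ is negative with positive probability, so $f_3(x)>0$. On the other hand, for $t\ge1$ and $x=(t,0)$,
$$f_3(x)=4\lambda^2\int_0^{1/t}(1-\omega t)^2\,d\omega=\frac{4\lambda^2}{3t}.$$
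Hence the infimum of $f_3$ on $R^2_+$ is zero, and $S_{ERM}$ is empty.

Since the data are bounded, $f_3(x,\epsilon)$ is jointly continuous. Passing to the limit in $f_3(x_\epsilon,\epsilon)\le f_3(x,\epsilon)$ for $x\in R^2_+$ shows that any accumulation point of $\{x_\epsilon\}$ as $\epsilon\downarrow0$ would belong to $S_{ERM}$. Therefore $\|x_\epsilon\|\to\infty$.

The solvability conclusion does hold for finite sample spaces. The proof is a recession-direction argument of the kind familiar from the Frank-Wolfe theorem [6].

**Theorem 3.1** *Suppose that $\Omega=\{\omega_1,\dots,\omega_N\}$, that $\bar M$ is positive semi-definite, and that $S_{EV}\ne\emptyset$. Then the ERM formulation (1.2) defined by $\phi_3$ has a solution.*

**Proof:** We may assume that each point of $\Omega$ has positive probability. Write
$$z(x):=\big(x,\,y(x,\omega_1),\dots,y(x,\omega_N)\big)=Lx+z(0),$$
and call the two components $x_i$ and $y_i(x,\omega)$ a *pair*. Let $\{x^k\}\subset R^n_+$ be a minimizing sequence for $f_3$. By (2.1), the components of $z(x^k)$ are bounded below and the product of each pair is bounded above. Passing to a subsequence, we split the indices of $z$ into a set $J$, on which the components tend to $+\infty$, and a set $K$, on which they converge. If one member of a pair is in $J$, then the other is in $K$ and has a nonpositive limit.

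Let $L_J$ and $L_K$ be the corresponding row submatrices of $L$. The range of the affine map $z_K$ is closed, so there is a $w$ with $z_K(w)=\lim z_K(x^k)$. Let $d^k$ be the orthogonal projection of $x^k-w$ onto $\ker L_K$. Since $L_K(x^k-w)\to0$ and $L_K$ is injective on $(\ker L_K)^\perp$, we have $x^k-w-d^k\to0$. Thus, for a fixed large index $m$, the vectors $d:=d^m$ and $x^*:=w+d$ satisfy
$$L_Kd=0,\qquad L_Jd>0,\qquad z_K(x^*)=\lim z_K(x^k),\qquad z_J(x^*)>0.$$
In particular $d\ge0$, $x^*\ge0$ and $M(\omega)d\ge0$ for all $\omega$. For all $i$ and $\omega$, the observation on pairs gives
$$(M(\omega)d)_i>0\ \Longrightarrow\ d_i=x_i^*=0, \tag{3.2}$$
$$d_i>0\ \Longrightarrow\ y_i(x^*,\omega)\le0. \tag{3.3}$$

By (3.2), $d^T\bar Md=(x^*)^T\bar Md=0$. Since $\bar M+\bar M^T$ is symmetric and positive semi-definite, $d^T\bar Md=0$ implies $\bar M^Td=-\bar Md$. Hence, for any $u\in S_{EV}$,
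$$E[d^Ty(x^*,\omega)]=d^T\bar q=d^T\bar y(u)+u^T\bar Md\ge0.$$
It follows that equality holds on the right of (3.3).

Consequently, at $x^*$ every pair with a member in $J$ has one positive member and one zero member, so it contributes nothing to $f_3(x^*)$. Every other pair converges along $\{x^k\}$ to its value at $x^*$. Thus $f_3(x^*)\le\lim f_3(x^k)$, and $x^*\in S_{ERM}$. ∎

Theorem 3.1 concerns solvability only. We make no claim about the boundedness of $\{x_\epsilon\}$ for finite $\Omega$.

## 4 Final remark

In Section 2, the NCP function enters only through (2.1) and its continuity, and monotonicity enters only through the convexity of $x^T\bar y(x)$. Theorem 2.1 and Corollary 2.1 therefore hold, with the same proofs, for every continuous NCP function that satisfies (2.1) for some $\mu>0$. The constant $c$ then depends only on $\bar M$, $\bar q$ and $\mu$.
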